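# Mean Shift Filtering with the Normal Kernel: Minimax Rates for Noisy Images with Regular Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean squared error of the joint spatial-range mean shift filter of Comaniciu and Meer is determined up to constants, for the normal kernel and a range bandwidth $h_r$ growing as a power of the image size. The input is an $n\times n$ gray level or color image in Gaussian noise of fixed positive variance. The image is $\alpha$-Hölder, $0<\alpha\le1$, between $C^{1,\alpha}$ edges whose contrast is bounded below. Corners and junctions are allowed, and a vanishing margin along the frame is left out of the error.

With spatial bandwidth $h_s=n^{-1/(1+\alpha)}$, the worst case error of the filter, run to convergence, is of order $n^{-2\alpha/(1+\alpha)}+h_s/h_r^2$. The choice $h_r=n^{1/4}$ thus gives the minimax rate with no logarithmic factor. With this choice, all but an expected $O(n)$ of the pixels away from the margin converge inside their own region. If the same window is held in place, as in the bilateral filter, the error on a step edge is at least of order $n^{-2/3}$, against $1/n$ for mean shift. The noise is essential: without it the converged filter is inconsistent on a smooth image.

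**Keywords:** mean shift; image smoothing; bilateral filter; minimax rate; basins of attraction; percolation

## 1 Introduction

Removing noise without blurring edges is among the oldest low-level vision tasks. Many nonlinear filters appear to accomplish it, but appearance is a poor guide. For an $n\times n$ piecewise Lipschitz image at a fixed noise level, the best linear filter has mean squared error of order $n^{-2/3}$. An oracle which is told where the edges are achieves $1/n$ [1, 2]. The median filter, in spite of its reputation, has the rate of the linear filter [1].

The mean shift filter of Comaniciu and Meer [7] applies the procedure of Fukunaga and Hostetler [9] to the pixels, regarded as points in the joint domain of position and value. It is also the first step of mean shift segmentation. Its authors singled out one feature as separating it from the bilateral filter [18]: the window moves across the image. They also pointed out that diffusion methods need a stopping rule, whereas their filter is simply run to convergence [7, Sec.4.1]. The benefit of these two features was supported by experiments.

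The theory which followed has dealt mostly with other questions. The convergence proof in [7] has a gap [13], which was closed for the normal kernel in [19]. Formal relations among mean shift, bilateral filtering and diffusion are described in [3, 15]. The local M-smoother, whose window is static, is studied in [6, 11]. For the related quickshift algorithm, the joint density of a two-color image was shown to increase away from the edge [10]. To our knowledge no error rate has been established for the mean shift filter.

Rates are known for several of its competitors. Two median filters of different sizes give $n^{-6/7}$ [1]. The Yaroslavsky filter matches the oracle when the noise level tends to zero [2], but at a fixed noise level even a version helped by an oracle gives $n^{-2/3}$ [14]. Nonlocal means comes within a logarithmic factor of $1/n$ on piecewise constant images [14]. Estimators designed around an explicit model of the edge are optimal or nearly so [8, 12].

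We prove that the mean shift filter with the normal kernel, which has no such model, attains the rate of the oracle on images with regular edges. The algorithm is not modified. Only its two bandwidths are prescribed, and the range bandwidth is taken large. The window then drifts toward smaller local variance. The edges repel it, and the side on which a pixel lies is resolved to within a bounded number of pixels on average. Once the window is clear of the edges, the random fluctuations of the local variance trap it, so that iterating indefinitely does no harm.

In Section 2 the filter and the image model are defined and the results are stated. In Section 3 the repulsion and the trapping of the window are made precise. The scope of the results is discussed in Section 4. All the proofs are given in the Appendix.

## 2 The Mean Shift Filter

Let $s_i$ be the centers of the $n\times n$ pixels of the unit square. The data are

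$$Y_i=u(s_i)+\xi_i\in R^p, \tag{1}$$

where the $\xi_i$ are independent $N(0,\sigma^2\mathbf I)$ vectors. Gray level images have $p=1$ and color images $p=3$. We write $u_i=u(s_i)$.

For the $i$-th pixel the filter starts from $(y_0,r_0)=(s_i,Y_i)$ and iterates

$$(y_{j+1},r_{j+1})=\frac{\sum_m w_m\,(s_m,Y_m)}{\sum_m w_m},\qquad w_m=\exp\left(-\frac{|y_j-s_m|^2}{2h_s^2}-\frac{|r_j-Y_m|^2}{2h_r^2}\right). \tag{2}$$

The output after $j$ steps is $\hat u_i^{(j)}=r_j$. The *path* of the pixel is the polygonal line through $y_0,y_1,\ldots$. With the normal kernel every mean shift sequence converges to a fixed point [19]. The limit $\hat u^{(\infty)}$ is the filtered image defined in [7, Sec.4.1].

### 2.1 Image Model

Fix $0<\alpha\le1$ and $L\ge10$. The class $\mathcal C(\alpha,L)$ consists of the functions $u:R^2\to R^p$ for which there is a closed *edge set* $\Gamma$, and a set $\Gamma_0\subset\Gamma$ of at most $L$ *junctions*, with the four properties below. Either set may be empty. The connected components of $R^2\setminus\Gamma$ are called *regions*.

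- **(C1)** $|u|\le L$, and $|u(s)-u(s')|\le L|s-s'|^\alpha$ whenever $s,s'$ lie in the same region.
- **(C2)** For $0<a\le b$, the part of any disc of radius $b$ which is within distance $a$ of $\Gamma$ has area at most $Lab$.
- **(C3)** For each $\bar s\in\Gamma\setminus\Gamma_0$ there is a unit vector $\nu$ such that $|\langle s-\bar s,\nu\rangle|\le L|s-\bar s|^{1+\alpha}$ for all $s\in\Gamma$ with $|s-\bar s|\le\min\{1,\operatorname{dist}(\bar s,\Gamma_0)\}/L$.
- **(C4)** Every disc of radius $a\le1/L$ centered on $\Gamma$ contains two discs of radius $a/L$ such that $|u(s)-u(s')|\ge1/L$ for all $s$ in the first and $s'$ in the second.

For large $L$ the class contains any bounded piecewise Hölder image whose edges are finitely many $C^{1,\alpha}$ arcs, meeting at nonzero angles and having jumps bounded below. It always contains the *step image*, which is zero on the left half of the square and equal to a fixed unit vector on the right half.

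The frame of the image also deflects the window. The error is therefore measured on the set $I$ of pixels at distance at least $n^{-1/4}$ from the frame,

$$\operatorname{MSE}(\hat u,u)=\frac1{|I|}\sum_{i\in I}\mathrm E\,|\hat u_i-u_i|^2. \tag{3}$$

### 2.2 Mean Squared Error

Fix $A\ge4$ and let

$$h_s=n^{-1/(1+\alpha)},\qquad n^{1/A}\le h_r\le n^A,\qquad J=\lceil nh_sh_r^2\rceil. \tag{4}$$

Throughout, $c$ and $C$ denote positive constants which depend only on $\alpha,L,p,\sigma,A$, and $n$ is assumed large in terms of these parameters.

**Theorem 1** *Let $\sigma>0$ and let the bandwidths satisfy (4). For every $J\le j\le\infty$,*

$$c\left(n^{-\frac{2\alpha}{1+\alpha}}+\frac{h_s}{h_r^2}\right)\le\sup_{u\in\mathcal C(\alpha,L)}\operatorname{MSE}(\hat u^{(j)},u)\le C\left(n^{-\frac{2\alpha}{1+\alpha}}+\frac{h_s}{h_r^2}\right). \tag{5}$$

*The upper bound also holds when each pixel is stopped at its own, data dependent, index $j\ge J$. Every estimator has worst case error at least $cn^{-2\alpha/(1+\alpha)}$ over $\mathcal C(\alpha,L)$.*

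The last assertion is the classical bound for images without edges [12]. Thus, within the range (4), the filter is minimax exactly when $h_r^2$ is at least of order $n^{(2\alpha-1)/(1+\alpha)}$. The edges then cost only a constant factor.

The choice $h_r=n^{1/4}$ works for every $\alpha$. For piecewise Lipschitz images,

$$(h_s,h_r)=(n^{-1/2},\,n^{1/4})\quad\text{gives}\quad\operatorname{MSE}\le C/n .$$

Neither bandwidth depends on the noise level or on the contrast. Note that $h_r$ is much larger than every jump in the image, so the range kernel never excludes the pixels across an edge. The edges are preserved by the motion of the window.

### 2.3 Basins of Attraction

Mean shift segmentation starts from the basins of attraction, i.e., the sets of pixels sharing a point of convergence. These basins respect the edges.

**Theorem 2** *Under the assumptions of Theorem 1, let $u\in\mathcal C(\alpha,L)$. Apart from a set of pixels of expected size at most $C(n+n^2h_s/h_r^2)$, every pixel of $I$ has a path which never leaves its own region and satisfies $\operatorname{dist}(y_j,\Gamma)\ge h_s$ for all $j\ge J$.*

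For $h_r\ge n^{1/4}$ the expected number of exceptions is $O(n)$. Once they are removed, the pixels of $I$ in any one basin lie in a single region. For $\alpha=1$ the window is $\sqrt n$ pixels wide, and yet the exceptions are only as numerous as a band of bounded pixel width along the edges.

### 2.4 Relation to Bilateral Filters and Local M-smoothers

The *static filter* is obtained from (2) by keeping $y_j=s_i$ and updating only $r_j$. One step of it is the bilateral filter [18], and its limit is a local M-smoother of the type proposed in [6].

**Theorem 3** *Let $p=1$, $\sigma>0$, and let $u$ be the step image. For all $0<h_s\le1$, all $h_r>0$ and any number of iterations $1\le j\le\infty$, the static filter has $\operatorname{MSE}\ge cn^{-2/3}$.*

This is the counterpart, for the iterated filter, of the one-step bound in [14, Theorem 3]. For $\alpha>1/2$, Theorems 1 and 3 show that letting the window move improves the error by a power of $n$.

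### 2.5 The Role of the Noise

In a smooth region the window drifts toward places where the image is flatter. This is related to the staircasing of neighborhood filters [5], and on clean data nothing stops it.

**Theorem 4** *Let $\sigma=0$, $p=\alpha=1$, and let the bandwidths satisfy (4). If on the unit square $u(s)$ is the square of the first coordinate of $s$, then $\operatorname{MSE}(\hat u^{(\infty)},u)\ge c$.*

With $h_r=n^{1/4}$ and any fixed $\sigma>0$, the error on the same image is $O(1/n)$. It is thus the noise which makes it safe to run the filter to convergence.

## 3 Analysis of the Trajectories

In this section $\sigma>0$, the bandwidths satisfy (4), and $u\in\mathcal C(\alpha,L)$. Put

$$h=h_s,\qquad\varepsilon=\frac1{nh}=h^\alpha,\qquad\lambda=h_r^{-2},\qquad\ell=\log n .$$

From now on *distances are measured in units of $h$*. The pixel sites $x_i=s_i/h$ form a lattice of spacing $\varepsilon$, and the factor $L$ multiplying the powers of the distance in (C1) and (C3) becomes $L\varepsilon$.

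Let $\Omega$ be the part of the square at distance at least $n^{1/4}/2$ from the frame. The pixels of $I$ are at distance at least $n^{1/4}/2$ from the complement of $\Omega$. The influence of the edges and of the junctions at $x$ is measured by

$$t(x)=\operatorname{dist}(x,\Gamma),\quad\gamma(x)=(1+t(x))^2e^{-t(x)^2/2},\quad D(x)=\min\{\operatorname{dist}(x,\Gamma_0),\ell\},\quad\omega(x)=e^{-D(x)} ,$$

with $\gamma=0$ if there are no edges.

### 3.1 The Local Energy

Let $\varphi$ be the standard normal density in the plane. The window average of an array $a_i$ is

$$[a](x)=\varepsilon^2\sum_i\varphi(x-x_i)\,a_i .$$

The joint density estimate is proportional to $F(x,r)=[e^{-\lambda|Y-r|^2/2}](x)$. Define

$$\rho(v)=\frac{1-e^{-\lambda|v|^2/2}}\lambda,\qquad\rho_0=\mathrm E\rho(\xi_i),\qquad U(x,r)=\frac{1-F(x,r)}\lambda-\rho_0 .$$

The iteration (2) becomes

$$y_{j+1}-y_j=-\frac{\lambda\,\nabla_xU}{F},\qquad r_{j+1}-r_j=-\frac{\nabla_rU}{F}, \tag{6}$$

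with the right sides evaluated at $(y_j,r_j)$. Write $F_j$ and $U_j$ for the values at that point. Jensen's inequality, with the normalized weights of (2), gives $\log(F_{j+1}/F_j)\ge\frac12|y_{j+1}-y_j|^2$. This yields the ascent property of [7] in the form

$$U_j-U_{j+1}\ge\tfrac12\,|\nabla_xU(y_j,r_j)|\;|y_{j+1}-y_j| . \tag{7}$$

The energy $U$ splits into a signal term, a noise term and a lattice term,

$$U(x,r)=[q(u-r)](x)+\varepsilon H(x,r)+(1-[1](x))(\lambda^{-1}-\rho_0), \tag{8}$$

where $q(v)=\mathrm E\rho(v+\xi_i)-\rho_0$ and

$$H(x,r)=\varepsilon\sum_i\varphi(x-x_i)\big(\rho(Y_i-r)-\mathrm E\rho(Y_i-r)\big).$$

By Poisson summation, the lattice term and its derivatives are $O(e^{-n^c})$ on $\Omega$. Errors of this size are absorbed below without comment.

With $\beta=(1+\lambda\sigma^2)^{-1}$ we have $q(v)=\beta^{p/2}(1-e^{-\lambda\beta|v|^2/2})/\lambda$. Hence $0\le q(v)\le|v|^2/2$, the second derivatives of $q$ are bounded, and

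$$q(v)=\big(1+O(\lambda+\lambda|v|^2)\big)\tfrac12|v|^2,\qquad\nabla q(v)=\big(1+O(\lambda+\lambda|v|^2)\big)v . \tag{9}$$

Thus, when $r$ is the window mean, $U$ is essentially half of the local variance, less a constant. Preferring the nearby window of least variance is an old idea in smoothing [16]. Here it arises from the mean shift iteration.

On a constant image equal to $r$, the field $H$ reduces to

$$W(x)=\varepsilon\sum_i\varphi(x-x_i)\big(\rho(\xi_i)-\rho_0\big).$$

Let $Z(x)$ be one plus the largest norm of $H$, $W$ and their derivatives of order at most two, over the points $(x',r)$ with $|x'-x|\le10$ and $|r|\le L+1$.

**Lemma 1** *The supremum of $Z$ over any unit disc exceeds $a$ with probability at most $Ce^{-ca}$. There is an event $\mathcal E$, of probability at least $1-Ce^{-c\ell^2}$, on which the following hold for all pixels $i$, all $x$ in the square and all $|r|\le\ell$:*

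$$|Y_i|\le\ell,\qquad Z(x)\le\ell^2,\qquad|H(x,r)|+|\nabla H(x,r)|\le\ell^4, \tag{10}$$

$$|\nabla_xH(x_i,u_i)-\nabla W(x_i)|\le\ell^2\big(\varepsilon+\gamma(x_i)\big)^{1/2}. \tag{11}$$

After a bounded number of steps the range component follows the window. Put $j_0=\lceil A\rceil+2$ and $Z_j=\inf\{Z(x):|x-y_j|\le9\}$.

**Lemma 2** *On $\mathcal E$ every trajectory has $|r_j|\le L+1$ for $j\ge1$. As long as it stays in $\Omega$,*

$$|y_1-y_0|\le C\lambda(1+|r_0|^2),\qquad|y_{j+1}-y_j|\le C\lambda\quad(j\ge1), \tag{12}$$

*and for $j\ge j_0$,*

$$r_j=[u](y_j)+O(\lambda+\varepsilon Z_j), \tag{13}$$

$$|r_j-u(y_j)|+|U_j|\le C\big(\gamma(y_j)+\varepsilon Z_j\big), \tag{14}$$

$$U_j\ge c\,\gamma(y_j)\,(1+t(y_j))^{-4}-2\varepsilon\ell^2 . \tag{15}$$

In the next two lemmas the trajectory is assumed to have stayed in $\Omega$ up to time $j$.

### 3.2 Repulsion by the Edges

The local variance has a ridge along each edge. A window which is slightly off the ridge slides down from it, and by (7) it cannot climb back.

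**Lemma 3** *There is a constant $C_1$ for which the following holds on $\mathcal E$. Let $j\ge j_0$, and let the disc of radius $2\ell$ about $y_j$ lie in $\Omega$. Suppose that for some $x$ with $|x-y_j|\le1$,*

$$D(x)\ge C_1,\qquad t(y_j)\ge C_1\big(\lambda+\varepsilon Z(x)+\omega(x)\big). \tag{16}$$

*Then there is an index $k$ with $j\le k\le j+1/(2\lambda\varepsilon)$ and*

$$U_k\le C\big(\omega(x)+\varepsilon\ell^4\big). \tag{17}$$

*The path from $y_j$ to $y_k$ has length at most $\ell$ and does not meet $\Gamma$. From time $k$ on, $t\ge1$ at every iterate for as long as the trajectory stays in $\Omega$.*

### 3.3 Trapping by the Noise

Away from the edges only an energy of order $\varepsilon$ remains to be spent. The noise makes the window pay a fixed amount, on average, for each unit of distance it covers.

Given $R$, call a point *$R$-quiet* if $\gamma\le\varepsilon\sqrt R$ throughout the disc of radius $1/R$ about it.

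**Lemma 4** *There is a constant $R_0$ with the following property. Let $R_0\le R\le\ell^{14}$, and let $x^*$ be a fixed point such that the disc of radius $2R^5$ about it lies in $\Omega$. On $\mathcal E$, outside an event of probability at most $Ce^{-cR}$, no trajectory has a stretch of $R$-quiet iterates $y_j,\ldots,y_k$ with $j\ge j_0$, $|y_j-x^*|\le1$ and $|y_k-x^*|\ge R^5$.*

A model for this statement is the long gradient curve theorem of Nazarov, Sodin and Volberg for the potential of a Gaussian entire function [17]. The proof given here uses a block argument of the kind standard in first passage percolation.

## 4 Discussion

Both features emphasized in [7] have a precise statistical meaning. For piecewise Lipschitz images, the motion of the window takes the error from the rate of a linear filter to the minimax rate. Running the iterations to convergence does not spoil this rate, provided that noise is present.

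The analysis is asymptotic and the constants were not optimized. The large range bandwidth has a computational price, since for $\alpha=1$ and $h_r=n^{1/4}$ the guarantee begins after $J=n$ iterations. The uniform kernel, used in most of the experiments in [7], is not covered. Neither are a bounded range bandwidth, the pixels next to the frame, or the merging of nearby modes which completes the segmentation algorithm. Optimality is claimed only for the classes $\mathcal C(\alpha,L)$. For piecewise constant images with $C^2$ edges the faster rate $n^{-4/3}$ is possible [12].

## Appendix

### Window Averages of the Image

Three deterministic estimates are used repeatedly.

First, for $|x'-x|\le1/\ell$ and $k=0,1,2$,

$$\varepsilon^2\sum_i|\nabla^k\varphi(x'-x_i)|\;|u_i-u(x)|\le C\big(\varepsilon+\gamma(x)\big). \tag{A.1}$$

Indeed, the pixels closer to $x$ than $t=t(x)$ lie in the region of $x$, and contribute $O(\varepsilon)$ by (C1). The others contribute at most $C(1+t)^2e^{-(t-2/\ell)_+^2/2}$. This is $O(\gamma(x))$ if $t\le\ell$, and $O(\varepsilon)$ otherwise. In particular, if $f$ is bounded and Lipschitz, the first two derivatives of $[f(u)]$ are $O(\varepsilon+\gamma)$ on $\Omega$.

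Second, by (C2), a disc of radius $b\ge1$ contains at most

$$Cb\,(a+\varepsilon)/\varepsilon^2 \tag{A.2}$$

pixels with $t(x_i)\le a$. For the whole square the bound is $Cn^2h(a+\varepsilon)$.

Third, let $\bar x\in\Gamma$ and $1\le d\le D(\bar x)$, and take $\nu$ from (C3). The sets

$$S_\pm=\big\{x:\ |x-\bar x|<d/L,\ \ \pm\langle x-\bar x,\nu\rangle>L\varepsilon|x-\bar x|^{1+\alpha}\big\}$$

are convex and do not meet $\Gamma$. Each therefore lies in one region, and $u$ has limits $u_\pm$ at $\bar x$ along them. Letting $a\to0$ in (C4) shows that $\Delta=u_+-u_-$ satisfies $|\Delta|\ge1/L$. By (C1) the two regions are different.

Let $x\in\Omega$ with $|x-\bar x|\le d/(2L)$, put $\tau=\langle x-\bar x,\nu\rangle$, and let $\Phi$ be the standard normal distribution function. For bounded Lipschitz $f$,

$$\begin{aligned}[f(u)](x)&=\Phi(\tau)f(u_+)+\Phi(-\tau)f(u_-)+O(\eta),\\ \nabla[f(u)](x)&=\Phi'(\tau)\big(f(u_+)-f(u_-)\big)\nu+O(\eta),\end{aligned}\qquad\eta=\varepsilon(1+|x-\bar x|^2)+e^{-d^2/(16L^2)} . \tag{A.3}$$

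To see this, replace $u$ by $u_\pm$ on the two half-planes bounded by the tangent at $\bar x$. The errors are as follows.

- The pixels at distance at least $d/L$ from $\bar x$ have total weight $O(e^{-d^2/(16L^2)})$.
- On $S_\pm$ the replacement costs $O(\varepsilon(1+|x-\bar x|))$, by (C1).
- The remaining pixels with $k\le|x_i-x|<k+1$ lie in a strip of width $C\varepsilon(1+|x-\bar x|^2+k^2)$. Summing over $k$, their total weight is $O(\varepsilon(1+|x-\bar x|^2))$.

Finally, the Riemann sums of $\varphi$ and $\nabla\varphi$ over a half-plane differ from the integrals by $O(\varepsilon)$.

### Proof of Lemma 1

We use Bernstein's inequality in the following form. If the $X_i$ are independent and centered, with $\|X_i\|_{L^k}\le ka_i$ for all $k\ge1$, then $\|\sum X_i\|_{L^k}\le Ck(\sum a_i^2)^{1/2}$.

The function $\rho$ and each of its derivatives are bounded by $C(1+|v|^2)$, uniformly in $\lambda\le1$. For each fixed $m$ we also have $\varepsilon^2\sum_i|\nabla^m\varphi(x-x_i)|^2\le C$. Hence, at a fixed point, each derivative of $H$ has $L^k$ norm at most $Ck(1+|r|^2)$, and each derivative of $W$ has $L^k$ norm at most $Ck$.

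By Sobolev's inequality, the supremum of a function over a unit cube is bounded by the integrals of the absolute values of finitely many of its derivatives. By Minkowski's inequality the same moment bounds therefore hold for the suprema. They imply exponential tails. A union bound over polynomially many cubes, together with the Gaussian tail of $Y_i$, gives (10).

For (11), note that $|\rho(u_m-u_i+\xi_m)-\rho(\xi_m)|\le C|u_m-u_i|(1+|\xi_m|)$. By (A.1), the left side of (11) has $L^k$ norm at most $Ck(\varepsilon+\gamma(x_i))^{1/2}$. A union bound over the pixels completes the proof.

### Proof of Lemma 2

The lattice term in (8) does not depend on $r$, so that

$$r_{j+1}-r_j=\big([\nabla q(u-r_j)](y_j)-\varepsilon\nabla_rH(y_j,r_j)\big)/F_j .$$

Every $y_j$ lies in the square, where $[1]\ge c$. Every $r_j$ is a convex combination of the data, so $|r_j|\le\ell$ and $F_j=(1+O(\lambda\ell^2))\,[1](y_j)$. By (9) and (10),

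$$r_{j+1}=[u](y_j)/[1](y_j)+O(\lambda\ell^3+\varepsilon\ell^4),$$

and thus $|r_{j+1}|\le L+1$.

On $\Omega$ we have $|\nabla_xU|\le C(1+|r|^2)$ by (8) and (10), which gives (12). For $k\ge1$ we have $F_k=1+O(\lambda)$, and therefore

$$r_{k+1}=[u](y_k)+O\big(\lambda\,[\,|u-r_k|\,](y_k)+\varepsilon+\varepsilon|\nabla_rH(y_k,r_k)|\big). \tag{B.1}$$

Let $j\ge j_0$ and $j-j_0<k<j$. Then $|y_k-y_j|\le C\lambda\le1/\ell$, and $|\nabla_rH(y_k,r_k)|\le Z_j$. Since $[u]$ has a bounded gradient, (B.1) with $k=j-1$ proves (13). From (B.1) and (A.1) we also obtain

$$|r_{k+1}-u(y_j)|\le C\lambda\,|r_k-u(y_j)|+C\big(\gamma(y_j)+\varepsilon Z_j\big).$$

Applying this $j_0-1$ times, and using $(C\lambda)^{j_0-1}\le\varepsilon$, bounds the first term of (14). The second term is then bounded by (8), (A.1) and $q(u-r_j)\le C|u-r_j|$.

It remains to prove (15). If $t=t(y_j)>\ell$ it follows from $q\ge0$ and (10). Otherwise apply (C4) at the point of $\Gamma$ nearest to $y_j$, with radius $a=1/(1+t)$. On at least one of the two small discs, $|u-r_j|\ge1/(2L)$ everywhere. That disc contains at least $ca^2/\varepsilon^2$ pixels, each with $\varphi(y_j-x_i)\ge ce^{-t^2/2}$. Hence $[q(u-r_j)](y_j)\ge c(1+t)^{-2}e^{-t^2/2}$, and (15) follows from (8).

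### Proof of Lemma 3

Put $D=D(y_j)\ge C_1-1$ and $\kappa=1/(16L)$. Define $t_*>0$ by $e^{-t_*^2/2}=\varepsilon\ell^3$, so that $t_*\le\sqrt\ell$. Let $T=\min\{\kappa D,t_*\}$, which is at least 2 when $C_1$ is large.

It suffices to reach an iterate with

$$t(y_k)\ge T-L\varepsilon\ell^2 . \tag{C.1}$$

Indeed, then $\gamma(y_k)\le C(1+T)^2e^{-T^2/2}\le C(\omega(x)+\varepsilon\ell^4)$, and (14) gives (17) with a constant independent of $C_1$. By (15), an iterate with $t<1$ has energy at least a positive constant. Since the energy does not increase and $\omega(x)\le e^{-C_1}$, no such iterate can follow when $C_1$ is large.

If $t(y_j)\ge T$ we take $k=j$. Otherwise let $\bar x$ be a point of $\Gamma$ nearest to $y_j$, and write $t=t(y_j)$. Since $D(\bar x)\ge D/2$, we may use (A.3) with $d=D/2$. It is valid within distance $4\kappa D$ of $\bar x$, and the last term of $\eta$ equals $e^{-4\kappa^2D^2}$.

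*The starting point lies in a cone.* Project $y_j$ on the tangent at $\bar x$. The segment in the direction $\nu$, centered at this projection and of half-length $w=2L\varepsilon(1+t)^2$, joins $S_-$ to $S_+$. It therefore meets $\Gamma$, and so $t\le|\langle y_j-\bar x,\nu\rangle|+w$. Since $C_1\varepsilon\le t\le\sqrt\ell$, we have $w\le t/2$. After choosing the sign of $\nu$, the point $y_j$ lies in the convex cone

$$K=\{y:\ |y-\bar x|\le2\langle y-\bar x,\nu\rangle\}.$$

The part of $K$ with $0<\langle y-\bar x,\nu\rangle\le T+1$ lies in $S_+$, within distance $4\kappa D$ of $\bar x$.

*The drift in the cone.* Suppose that $y_k\in K$ and that $\tau=\langle y_k-\bar x,\nu\rangle$ lies in $[t/2,T]$. By (13) and (A.3),

$$r_k-\tfrac12(u_++u_-)=\big(\Phi(\tau)-\tfrac12\big)\Delta+O(\lambda+\varepsilon Z_k+\eta).$$

By (9),

$$q(u_--r_k)-q(u_+-r_k)=\big\langle\Delta,\ r_k-\tfrac12(u_++u_-)\big\rangle+O(\lambda).$$

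Applying (A.3) to $f=q(\cdot-r_k)$ and using (8), we obtain

$$-\nabla_xU(y_k,r_k)=m(\tau)\,\nu+O\big(\lambda\Phi'(\tau)+\varepsilon Z_k+\eta\big),\qquad m(\tau)=|\Delta|^2\,\Phi'(\tau)\big(\Phi(\tau)-\tfrac12\big). \tag{C.2}$$

For large $C_1$ the error term has norm at most $m(\tau)/3$. There are two cases.

- If $\tau\le2$, then $t\le4$ and $|y_k-x|\le9$, so $Z_k\le Z(x)$. The error is at most $C(\lambda+\varepsilon Z(x)+\omega(x))$, while $m(\tau)\ge c\tau\ge ct/2$. The claim follows from (16).
- If $2\le\tau\le T$, then $m(\tau)\ge c\,\Phi'(\tau)\ge c\max\{\varepsilon\ell^3,e^{-\kappa^2D^2/2}\}$. The error is at most $C(\lambda\Phi'(\tau)+\varepsilon\ell^2+e^{-4\kappa^2D^2})$.

By (6), the next step has a component of at least $\lambda m(\tau)/2$ along $\nu$, and its length is at most twice that component. By induction the path stays in $K$ and $\tau$ increases until it reaches $T$. This part of the path lies in $S_+$ and has length at most $2(T+1)\le\ell$.

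*Duration and end point.* While $\tau\le2$, each step multiplies $\tau$ by at least $1+c\lambda$. Afterwards each step adds at least $c\lambda\varepsilon\ell^3$. The number of steps is at most

$$C\ell/\lambda+C\sqrt\ell/(\lambda\varepsilon\ell^3)\le1/(2\lambda\varepsilon).$$

Let $y_k$ be the first iterate with $\tau\ge T$. The points of $\Gamma$ within distance $8\kappa D$ of $\bar x$ have normal coordinate at most $L\varepsilon\ell^2$. All the others are at distance at least $4\kappa D\ge T$ from $y_k$. This proves (C.1).

### Proof of Lemma 4

Put $\theta=R^{-3}$ and let $B$ be the disc of radius $2R^5$ about $x^*$. By Lemma 1 we may assume that $Z\le R$ on $B$. We may also end the stretch at its first iterate at distance at least $R^5$ from $x^*$. By (14), the energy spent along it is

$$U_j-U_k\le C\varepsilon R . \tag{D.1}$$

We show that this is not enough.

*The force field.* Let $g(x,r)=\nabla_x[q(u-r)](x)$, and define

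$$b(x)=\varepsilon^{-1}g\big(x,[u](x)\big),\qquad V=\nabla W+b .$$

The field $b$ is deterministic. By (A.1) both partial derivatives of $g$ are $O(\varepsilon+\gamma(x))$ for bounded $r$. Thus $|\nabla b|\le C\sqrt R\le R$, and $V$ is $2R$-Lipschitz, on the disc of radius $1/R$ about any iterate of the stretch.

Let $y_m$ be such an iterate and $x_i$ the nearest pixel site. By (14), (A.1) and (C1), both $r_m-[u](y_m)$ and $r_m-u_i$ are $O(\varepsilon\ell^7)$. The first estimate gives $g(y_m,r_m)=\varepsilon b(y_m)+O(\varepsilon^2\ell^{14})$. The second, with (10) and (11), gives $\nabla_xH(y_m,r_m)=\nabla W(y_m)+O(n^{-c})$. Since the steps have length $O(\lambda)$,

$$\nabla_xU(y_m,r_m)=\varepsilon\big(V(x)+O(n^{-c})\big)\quad\text{for all }x\text{ on the segment }[y_m,y_{m+1}] .$$

As $n^{-c}=o(\theta)$, inequality (7) yields

$$U_j-U_k\ge\tfrac14\,\varepsilon\theta\cdot\big(\text{length of the part of the stretch on which }|V|>\theta\big). \tag{D.2}$$

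*Good and bad blocks.* Tile the plane with half-open square blocks of side $R$, one of them centered at $x^*$. For a block $Q$, let $Q'$ and $Q''$ be the concentric squares of sides $3R$ and $5R$. Only blocks with $Q''\subset B$ are needed. Let $W_Q$ be the part of the sum $W$ contributed by the pixels in $Q''$.

By the proof of Lemma 1, the supremum of $|\nabla W-\nabla W_Q|$ over a unit square in $Q'$ has $L^k$ norm at most $Cke^{-R}$ for all $k\ge1$. Outside an event of probability $Ce^{-cR}$ we thus have $|\nabla W-\nabla W_Q|\le\theta$ on $Q'$, for all the blocks.

Divide $Q'$ into at most $CR^{10}$ square cells of diameter at most $R^{-4}$. *Mark* a cell if $|\nabla W_Q+b|\le4\theta$ at its center. By the Lipschitz bound on $V$, every point of the stretch in $Q'$ at which $|V|\le\theta$ lies in a marked cell.

At a fixed center, $\nabla W_Q$ is a sum of independent centered vectors whose third absolute moments add up to $O(\varepsilon)$. Its covariance is at least $c\mathbf I$, because $\operatorname{Var}\rho(\xi_i)\to p\sigma^4/2>0$. We use the Berry–Esseen theorem for convex sets [4]. It states that for a sum of independent centered vectors in the plane, normalized to have identity covariance, the probability of any convex set differs from its Gaussian value by at most a constant times the sum of the third absolute moments. A cell is therefore marked with probability at most $C(\theta^2+\varepsilon)\le CR^{-6}$.

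The expected sum of the diameters of the marked cells of $Q'$ is thus at most $C$. Call $Q$ *bad* if this sum exceeds $R/2$, and *good* otherwise. A block is bad with probability at most $C/R$. This event depends only on the noise in $Q''$, so blocks whose two indices agree modulo 5 are independent.

*Counting.* Let $N=\lfloor R^4/4\rfloor$, and call two blocks adjacent if their closures meet. There are at most $64^N$ connected sets of $N$ blocks containing the block of $x^*$. If half of the blocks in such a set are bad, then at least $N/50$ bad ones belong to a single class modulo 5. The probability that this happens for some set is at most

$$64^N\,2^N\,(C/R)^{N/50}\le e^{-N},$$

provided that $R_0$ is large. We exclude this event too.

The stretch visits a connected set of $N$ blocks containing the block of $x^*$, and hence at least $N/2$ good blocks. For each such $Q$ it joins $Q$ to the complement of $Q'$. Along the way, the distance to $Q$ in the maximum norm takes every value in $[0,R)$. The marked cells account for a set of these values of measure at most $R/2$. Hence a length of at least $R/2$ is covered inside $Q'$ with $|V|>\theta$.

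Each point belongs to at most nine of the squares $Q'$, so the length in (D.2) is at least $NR/36$. This gives $U_j-U_k\ge c\varepsilon R^2$, which contradicts (D.1) when $R_0$ is large.

### Proof of Theorems 1 and 2

Let $\mathcal E'\subset\mathcal E$ be the event on which the conclusion of Lemma 4, with $R=\ell^{14}$, holds for every admissible pixel site $x^*$. Its complement has probability at most $Ce^{-c\ell^2}$. Since $|r_j|\le\max_m|Y_m|$, the Cauchy–Schwarz inequality shows that the complement contributes negligibly to both theorems. We work on $\mathcal E'$.

**Regular pixels.** Call $i\in I$ *regular* if its trajectory satisfies (16) with $j=j_0$ and $x=x_i$. Put $M_i=\sup_j|y_j-x_i|$ and $\omega_i=\omega(x_i)$. We claim that the path of a regular pixel stays in one region from time $j_0$ on, and that

$$M_i\le2\ell^{70};\qquad t(y_j)\ge1\ \text{ and }\ \gamma(y_j)\le C(\omega_i+\varepsilon\ell^4)^{3/4}\quad\text{for }j\ge J . \tag{E.1}$$

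The first $j_0$ steps have total length at most 1, by (12). Lemma 3 then gives a time $k\le J$ after which, while the trajectory is in $\Omega$, we have $t\ge1$ and $U\le C(\omega_i+\varepsilon\ell^4)$. Now use (15) and the elementary inequality $\gamma\le C(\gamma(1+t)^{-4})^{3/4}$. All the claims follow once $M_i\le2\ell^{70}$ is proved, since this keeps the trajectory in $\Omega$.

After time $k$, and for as long as it remains within distance $\ell$ of $\Gamma_0$, the trajectory is displaced by at most $3L\ell$. If it is ever at distance at least $\ell$ from $\Gamma_0$, apply Lemma 3 again at the first such iterate. Condition (16) holds there, because $t\ge1$, $Z\le\ell^2$ and $\omega=1/n$. After a further displacement of at most $\ell$, the energy is at most $C\varepsilon\ell^4$.

By (15), each later iterate in $\Omega$ has either $t>2\sqrt\ell$, or $t\le2\sqrt\ell$ and $\gamma\le C\varepsilon\ell^6$. In both cases it is $\ell^{14}$-quiet. Lemma 4, applied at the nearest pixel site, limits the remaining displacement to $\ell^{70}+1$. This proves (E.1).

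**Safe pixels.** Call $i\in I$ *safe* if

$$D(x_i)\ge C_1,\qquad t(x_i)\ge C_2\big(\lambda(1+|Y_i|^2)+\varepsilon Z(x_i)+\omega_i\big).$$

By (12), when $C_2$ is large a safe pixel is regular and its first $j_0$ steps do not meet $\Gamma$. Its whole path then lies in its own region.

We count the pixels which are not safe, using $\varepsilon^{-2}\le n$ and $n^2h\varepsilon=n$. They are of three kinds.

- At most $C\varepsilon^{-2}$ pixels have $D(x_i)<C_1$.
- Applying (A.2) in discs about the junctions, the number of pixels with $D(x_i)<\ell$ and $t(x_i)\le2C_2\omega_i$ is at most $C\varepsilon^{-2}\sum_{k\le\ell}(k+1)(e^{-k}+\varepsilon)\le C\varepsilon^{-2}$.
- Since $\omega_i\le\varepsilon$ when $D(x_i)=\ell$, every other such pixel has $t(x_i)\le C(\lambda(1+|Y_i|^2)+\varepsilon Z(x_i))$. By Lemma 1 this has probability at most $Ce^{-ct(x_i)/(\lambda+\varepsilon)}$. By (A.2) these probabilities add up to at most $Cn^2h(\lambda+\varepsilon)$.

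The expected number of pixels which are not safe is therefore at most $C(n+n^2h\lambda)$. Together with (E.1), this proves Theorem 2.

**The upper bound.** Put $e_i=\sup_{j\ge J}|r_j-u_i|$. We show that $\mathrm E\sum_{i\in I}e_i^2\le Cn^2(\varepsilon^2+h\lambda)$, which covers all stopping indices at once.

By Lemma 2, $e_i\le2L+1$. The pixels which are not safe thus contribute at most $C(n+n^2h\lambda)$, and $n\le n^2\varepsilon^2$. For a safe pixel, (14) and (C1) give

$$e_i\le C\sup_{j\ge J}\big(\gamma(y_j)+\varepsilon Z(y_j)\big)+L\varepsilon(1+M_i). \tag{E.2}$$

Consider first the safe pixels with $t(x_i)\le\ell^{71}$. There are at most $Cn^2h\ell^{71}$ of them, and by (E.1) each has $e_i^2\le C(\omega_i+\varepsilon^{3/2}\ell^6)$. Now $\sum_i\omega_i\le C\varepsilon^{-2}+n\le Cn$ and $h\le\varepsilon$. Their total contribution is at most $Cn+Cn^2\varepsilon^{5/2}\ell^{77}\le Cn^2\varepsilon^2$.

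Now let $t(x_i)>\ell^{71}$. If the pixel is safe, then by (E.1) all its iterates are $R$-quiet for every $R\ge1$. Lemma 4 with $x^*=x_i$ gives

$$\Pr\big(\mathcal E',\ i\text{ is safe},\ M_i>R^5\big)\le Ce^{-cR},\qquad R_0\le R\le\ell^{14}.$$

Since also $M_i\le2\ell^{70}$, the fourth moment of $M_i$, restricted to the event that $\mathcal E'$ holds and $i$ is safe, is bounded. By Lemma 1 and the convergence of $\sum_{k\in\mathbb Z^2}(1+|k|)^{-4}$, the variable

$$Z_i^*=\sup_x\frac{Z(x)}{1+|x-x_i|}$$

also has a bounded fourth moment. From (E.2), $e_i\le C\varepsilon(1+M_i)Z_i^*$. By the Cauchy–Schwarz inequality each of these pixels contributes at most $C\varepsilon^2$. This proves the upper bound in (5).

**The lower bound for all estimators.** This is the usual hypercube argument [12]. Choose at least $ch^{-2}$ disjoint unit discs in the central part of the square. On each, independently with probability $1/2$, place in the first channel a conical bump of height $\varepsilon$. Every resulting image belongs to $\mathcal C(\alpha,L)$.

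The squared pixel values of one bump add up to a number between two positive constants. Its presence therefore cannot be decided with an error probability below some $c>0$, and each disc adds at least $c$ to the total squared Bayes error. The worst case error of any estimator is thus at least $ch^{-2}/n^2=c\varepsilon^2$.

**The lower bound $ch\lambda$.** Let $C_3$ be a large constant. If $\lambda\le C_3\varepsilon$, then $h\lambda\le C_3\varepsilon^2$ and the previous bound suffices. Assume that $\lambda>C_3\varepsilon$.

Take the step image, with value $\Delta$ on the right. Let $\nu$ point to the right and let $\tau$ be the signed distance to the edge. A fraction at least $c\lambda/(\varepsilon n)=ch\lambda$ of the pixels of $I$ have $0<\tau\le\lambda$. For one of them, and a constant $G$ to be chosen, consider the event that $\mathcal E'$ holds and

$$|Y_i+G\Delta|\le1,\qquad\varepsilon Z(x_i)\le\lambda . \tag{E.3}$$

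By (8), (9), (10) and (A.3),

$$-\nabla_xU(x_i,Y_i)=\Phi'(0)\,\langle\Delta,\ Y_i-\Delta/2\rangle\,\nu+o(1).$$

The first step therefore decreases $\tau$ by at least $\lambda(G-1)/3$. The next $j_0-1$ steps have total length at most $C\lambda$, with $C$ independent of $G$. Choose $G$ so large that $\tau\le-3C_1\lambda$ at time $j_0$.

The pixel is then regular, but its window is on the wrong side of the edge. By (E.1) and (14), $r_j=o(1)$ uniformly in $j\ge J$, whereas $|u_i|=1$. The first condition in (E.3) has a fixed positive probability, and the second fails with probability at most $Ce^{-cC_3}$. For large $C_3$ each of these pixels thus has mean squared error at least $c$. This completes the proof of Theorem 1.

### Proof of Theorem 3

Here the original units are used, and $h=h_s$. Fix a pixel $i\in I$ with $u_i=1$, and put

$$v_m=e^{-|s_m-s_i|^2/(2h^2)},\quad N=\sum_{m\ne i}v_m,\quad\psi(z)=ze^{-z^2/(2h_r^2)},\quad X(a)=\sum_{m\ne i}v_m\psi(Y_m-a).$$

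The static update is a nondecreasing function of $r$, since its derivative is a weighted variance divided by $h_r^2$. Consequently,

$$Y_i\le a\ \text{ and }\ \psi(Y_i-a)+X(a)\le0\quad\Longrightarrow\quad r_j\le a\ \text{ for all }j . \tag{F.1}$$

Let $\mu=\min\{h_r,1\}$ and $-2\le a\le1$. If $h_r\le1$ we bound the Gaussian density by a constant, and otherwise we use $|\psi(z)|\le|z|$. This gives $\mathrm E|\psi(Y_m-a)|^k\le C\mu^{k+1}$ for $k\le4$. Considering the intervals $\pm[\mu/2,\mu]$ gives $\operatorname{Var}\psi(Y_m-a)\ge c\mu^3$. With $\varsigma^2=\sigma^2+h_r^2$, the mean is

$$\mathrm E\,\psi(Y_m-a)=(h_r/\varsigma)^3\,(u_m-a)\,e^{-(u_m-a)^2/(2\varsigma^2)},\qquad c\mu\le h_r/\varsigma\le C\mu . \tag{F.2}$$

Suppose first that $N\mu\le c_1$, for a small constant $c_1$. Condition on a value $Y_i\in[-2,-1]$ and take $a=Y_i+\mu\le0$. Then $\psi(Y_i-a)\le-\mu/2$, while $\mathrm E|X(a)|\le CN\mu^2\le\mu/4$. By Markov's inequality and (F.1), the pixel has mean squared error at least $c$.

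Suppose now that $N\mu>c_1$. Then $nh\ge c$, and both $N$ and $\sum_{m\ne i}v_m^2$ are of order $(nh)^2$. The variance of $X(a)$ is of order $N\mu^3$. Its fourth central moment is at most $C(N\mu^5+N^2\mu^6)\le C(N\mu^3)^2$. By Hölder's inequality, the negative part of $X(a)-\mathrm EX(a)$ has mean at least $c\sqrt{N\mu^3}$. The Paley–Zygmund inequality then gives

$$\Pr\Big(X(a)\le\mathrm EX(a)-c_2\sqrt{N\mu^3}\Big)\ge c .$$

Take $a=1-\delta$ with $0<\delta\le1/2$. The event $Y_i\le a$ is independent of $X(a)$ and has probability at least $c$. By (F.1), the mean squared error is at least $c\delta^2$ whenever $\mathrm EX(a)\le c_2\sqrt{N\mu^3}$.

By (F.2), $\mathrm EX(a)\le CN\mu^3\delta$, so $\delta=c/\sqrt N$ is always admissible. If the pixel is within $\max\{h,1/n\}$ of the edge, the pixels with $u_m=0$ carry a total weight of at least $cN$. In that case $\mathrm EX(a)\le N\mu^3(C\delta-c)$, and a constant $\delta$ is admissible.

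Combining the two cases, every pixel of $I$ on the right has error at least $c\min\{1,(nh)^{-2}\}$, and a fraction at least $ch$ of them have error at least $c$. Hence

$$\operatorname{MSE}\ge c\big(h+\min\{1,(nh)^{-2}\}\big)\ge cn^{-2/3}.$$

### Proof of Theorem 4

We return to units of $h$. Let $x$ be the first spatial coordinate, and $r\in[0,1]$ the range component, of a fixed point of (2). The weights factor over the two spatial coordinates, so the second one plays no role. Put $v(z)=h^2z^2$ and $w(z)=e^{-\lambda(v(z)-r)^2/2}$, and let $X\sim N(x,1)$.

Suppose that $0.1\le hx\le0.9$. By Poisson summation, the sums in the two fixed point equations can be replaced by integrals, with errors smaller than any power of $n$. Up to such errors,

$$\mathrm E\big[(v(X)-r)\,w(X)\big]=0,\qquad\mathrm E\big[(X-x)\,w(X)\big]=0 .$$

By Gaussian integration by parts, the second expectation equals $-\lambda\,\mathrm E[(v(X)-r)\,v'(X)\,w(X)]$. Hence, under the law of $X$ reweighted by $w$, the covariance of $v(X)$ and $v'(X)$ is smaller than any power of $n$.

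Since $\lambda\to0$, the reweighted law has variance $1+o(1)$ and bounded moments about $x$. The same covariance therefore equals

$$2h^4\operatorname{Cov}_w(X^2,X)=2h^4\big(2x\operatorname{Var}_wX+O(1)\big)\ge ch^3,$$

which is a contradiction.

Every fixed point thus has $hx<0.1$ or $hx>0.9$. The range weights of all the pixels are $1+o(1)$, so $r=(hx)^2+o(1)$, and no output of the filter lies in $[0.02,0.8]$. A fixed fraction of the pixels of $I$ have true values in $[0.16,0.36]$, which proves the theorem.
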